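\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}

\begin{document}

\title{Age of Information: The Price of a Finite Shared Buffer in Large Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheduling for the \textit{age of information} under random arrivals is usually analyzed with no buffer, or with a buffer for every user. We study a base-station with one shared buffer of $B$ packets. It receives independent Bernoulli arrivals for $N$ users and causally sends at most one packet per slot over a noiseless channel. For every fixed $B$, and finitely many weighted user classes with arrival probabilities proportional to $1/N$, we determine the minimum average age to leading order as $N\to\infty$. For equal weights and arbitrary arrival probabilities, we show that the worst-case ratio between the minimum ages with $B$ cells and with unlimited storage converges, as $N\to\infty$, to an explicit constant $\gamma_B$. We prove that $\gamma_B\le 1+\pi^2/(12B^2)$ for $B\ge1$, and that the coefficient $\pi^2/12$ is exact as $B\to\infty$.
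\end{abstract}

\section{Introduction}
The \textit{age of information} \cite{kaul} at a user is the time since the newest packet it holds was generated. When packets reach a base-station (BS) at random, the BS has two decisions to make in each slot: which packet to send, and which of the others to keep.

Hsu \cite{hsu} removes the second decision by assuming that the BS keeps nothing, and derives the Whittle index for that network. The companion paper \cite{hmd} examines the effect of buffers numerically. Jiang et al.\ \cite{jiang} give every user a buffer. In their simulations, buffering matters most when the arrival probabilities are of order $1/N$, where $N$ is the number of users. They single out this regime as the one in which the optimal algorithm is hardest to find.

These works leave open how much freshness storage can buy and how much storage is needed. We answer both questions for large networks by finding the tradeoff between the age and the size $B$ of a buffer that all users share.

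\subsection{Contributions}
All results assume independent Bernoulli arrivals, a noiseless channel, and causal scheduling. Stored packets may be evicted and may be sent in any order. Let $\mu_B(y)$ be the throughput of a slotted queue with Poisson arrivals of rate $y$ and room for $B$ waiting packets.

First, consider finitely many weighted classes with arrival probabilities proportional to $1/N$. For every fixed $B$, the minimum age divided by $N^2$ converges to the value of a convex program in which the buffer enters only through $\mu_B$ (Theorem~\ref{t:limit}). If we then let $B$ grow, the excess over unlimited storage decays exponentially when the load is below one. Otherwise it decays as $B^{-2}$, with a coefficient that we find in closed form (Theorem~\ref{t:square}).

Second, for equal weights, the worst-case price of $B$ cells over all arrival probabilities converges as $N\to\infty$ to
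\begin{equation}\label{e:gamma}
\gamma_B=\sup_{\lambda\ge1}\ \frac{2}{1+\lambda^2}\int_0^\lambda\frac{y\,dy}{\mu_B(y)}
\end{equation}
(Theorem~\ref{t:price}). The upper bound extends to any weights for which Whittle's relaxation gives each user a vanishing share of the channel (Theorem~\ref{t:universal}).

Finally, $\gamma_B-1$ is at most $\pi^2/(12B^2)$ for $B\ge1$ and is asymptotic to that bound (Theorem~\ref{t:gamma}). Thus ten shared cells bring every sufficiently large equal-weight network within one percent of the optimum with unlimited storage.

\subsection{Related works}
The closest works are \cite{hsu,hmd,jiang}. Kadota and Modiano \cite{kadota} compare per-user queueing disciplines and prove a factor-four guarantee for one-packet queues. Talak et al.\ \cite{talak} prove a factor of four for observed ON/OFF channels, a model that contains the case $B=0$. Ni\~no-Mora \cite{nino} extends the no-buffer index to general costs and unreliable channels. The asymptotic optimality results in \cite{maatouk,kriouile} let the number of channels grow with $N$, and \cite{kesidis} studies small buffers in a single queue. To our knowledge, none of these determines how the optimal multi-user age depends on a shared buffer.

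Several of our tools are classical. The constraints of our program resemble achievable-region constraints \cite{bertsimas} and Border's inequalities for auctions \cite{border}. Evicting the least valuable packet is standard in buffer management \cite{kesselman}, and our queue estimate uses Kingman's exponential martingale \cite{kingman}. An inverse-square law also appears in the power--delay tradeoff of Berry and Gallager \cite{berry}.

\section{System overview}

\subsection{Network model}
A BS serves users $1,\dots,N$ in slots $t=0,1,\dots$. At the start of a slot, a packet for user $i$ arrives with probability $p_i\in(0,1]$, independently over users and slots. The BS may send one of the new or stored packets, which is delivered without error and leaves the BS. It then keeps at most $B$ of the other packets and discards the rest. The buffer is initially empty.

A \textit{scheduling algorithm} makes these choices from the history and the current arrivals, possibly at random. The case $B=0$ is the network of \cite{hsu}, and $B=\infty$ means unlimited storage.

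\subsection{Age of information model}
Let the integer $X_i(t)\ge1$ be the age at user $i$ before the decision in slot $t$, with arbitrary fixed initial values. Then
\[
X_i(t+1)=\begin{cases}
\min\{X_i(t),y\}+1&\text{if user $i$ receives in slot $t$ a packet that arrived in slot $t-y$,}\\
X_i(t)+1&\text{otherwise.}
\end{cases}
\]

\subsection{Problem formulation}
Given weights $w_i>0$, let $A_B$ be the infimum, over all algorithms with buffer size $B$, of the \textit{average age}
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^N w_iE[X_i(t)].
\]
We want to find $A_B$ and the price $A_B/A_\infty$. Our worst-case results allow arbitrary $p_i$. The results on individual networks use the following scaling.

\begin{define}\label{d:scaled}
A \textit{scaled network} is a sequence of networks, indexed by $N$, with a fixed finite set of classes. Class $c$ has $N_c$ users of weight $w_c$ and arrival probability $p_c=\lambda_c/N$, where $\lambda_c>0$ and $N_c/N\to\alpha_c>0$. We write $a_c=\alpha_c\lambda_c$ for its \textit{load}, $a=\sum_ca_c$ for the total load, and $v_c=w_c/\lambda_c^2$.
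\end{define}

\section{Scheduling algorithm design}
We first bound $A_\infty$ by Whittle's relaxation and analyze a single finite queue. That queue gives a lower bound on $A_B$ and an algorithm that matches it. We then evaluate the resulting tradeoff.

\subsection{Whittle's relaxation}
For $0<r\le p_i$, put
\begin{equation}\label{e:single}
\mathscr A_i(r)=\frac1{2r}\Bigl(1+\frac{r^2}{p_i^2}\Bigr)+\frac12\Bigl(1-\frac r{p_i}\Bigr).
\end{equation}
For an integer $x\ge0$ and $r=1/(x+1/p_i)$, this is the average age computed in \cite{hsu} for the threshold $x+1$, and $r$ is the update rate. Whittle's relaxation \cite{whittle} with real thresholds has the value
\[
W=\min\Bigl\{\sum_iw_i\mathscr A_i(r_i):\ 0<r_i\le p_i,\ \sum_ir_i\le1\Bigr\}.
\]
It remains a lower bound when packets can be stored. This is essentially contained in the single-user analysis of \cite{jiang}; we include a direct proof.

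\begin{theorem}\label{t:W}
Every network satisfies $A_\infty\ge W$.
\end{theorem}
\begin{proof}
Fix a user, drop its index, put $z=1/p$, and charge $C\ge0$ per delivery. For an integer $x\ge0$ and $r=1/(x+z)$, let
\[
\phi(x)=\mathscr A(r)+Cr=\frac{x(x+1)/2+zx+z^2+C}{x+z}.
\]
Let $g=\phi(x_0)$ be the minimum of $\phi$. Define $h_0(x)=gx-x(x+1)/2$ and $h_1(x)=C+z(x+z-g)$. Then $h_1(x)-h_0(x)=(x+z)(\phi(x)-g)\ge0$, with equality at $x_0$. Let $h=h_0$ up to $x_0$ and $h=h_1$ from $x_0$ on. Comparing the increments of $h_0$ and $h_1$ on either side of $x_0$ gives
\[
h(0)=0,\qquad h\le h_1,\qquad h(x)-h(x-1)=\max\{g-x,z\}.
\]
For $0\le y\le x$, put $V(x,y)=\min\{h(x),C+h(y)\}$. For $1\le y\le x$ we obtain
\begin{align}
p\,[V(x,y)-V(x,0)]&\le p\,(h(x)-C)^+\le(x+z-g)^+,\label{e:V1}\\
V(x,y)-V(x-1,y-1)&\ge\max\{g-x,z\}.\label{e:V2}
\end{align}

Let $U(t)$ be the age of the newest packet that has arrived by slot $t$, with $U(t)=X(0)+t$ before the first arrival. Write $V_t=V(X(t),U(t))$. Condition on the history through slot $t$, and put $x=X(t+1)$ and $y=U(t)+1\le x$. Since $U(t+1)$ is $0$ with probability $p$ and is $y$ otherwise, \eqref{e:V1} and \eqref{e:V2} give
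\[
x+E[V_{t+1}]\ge\min\{x,g-z\}+V(x,y)\ge g+V(x-1,y-1).
\]
If there was no delivery in slot $t$, then $V(x-1,y-1)=V_t$. Otherwise, $V(x-1,y-1)\ge h(U(t))\ge V_t-C$. Also, $0\le E[V_t]\le C+E[h_1(U(t))]$, which is bounded in $t$. Summing over $t$ shows that the lower limit of the average age plus charges is at least $g$.

Apply this to user $i$ with charge $C/w_i$, multiply by $w_i$, and sum. Since there is at most one delivery per slot,
\[
A_\infty\ge\sum_i\min_{0<r\le p_i}\bigl[w_i\mathscr A_i(r)+Cr\bigr]-C.
\]
By convex duality, the supremum of the right side over $C\ge0$ is $W$.
\end{proof}

\subsection{Decoupled queue}
Consider the queue
\[
Q(t+1)=\min\{B,(Q(t)+K(t)-1)^+\},
\]
where $B$ is finite and the $K(t)$ are independent Poisson variables of mean $y$. It transmits whenever $Q(t)+K(t)\ge1$. Let $\mu_B(y)$ be its stationary transmission probability. For example,
\[
\mu_0(y)=1-e^{-y},\qquad \mu_1(y)=1-\frac1{e^{2y}-ye^y}.
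\]
Clearly $1-e^{-y}\le\mu_B(y)\le\min\{y,1\}$. Let $\ell\mu_{B,\ell}(y)$ be the expected number of transmissions in $\ell$ slots when the queue starts empty.

\begin{theorem}\label{t:queue}
The functions $\mu_{B,\ell}$ and $\mu_B$ are nondecreasing and concave, and
\begin{equation}\label{e:frame}
(1-B/\ell)\mu_B\le\mu_{B,\ell}\le\mu_B.
\end{equation}
Moreover, suppose that a stream has i.i.d.\ arrival counts that are stochastically dominated by a Poisson variable of mean $y$. Then any algorithm with buffer size $B$, from any initial contents, sends in expectation at most $B+\ell\mu_B(y)$ packets of that stream in $\ell$ slots.
\end{theorem}
\begin{proof}
Put $n(s)=Q(s)+K(s)$ and add one packet in slot $t$. The new queue holds one more packet than the old queue until the first $s\ge t$ with $n(s)=0$ or $n(s)>B$. In the first case it gains one transmission, and in the second it gains none. Afterwards the queues agree.

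Every $n(s)$ is nondecreasing in the arrivals. Hence the probability of a gain within the $\ell$ slots is nonincreasing in $y$. The derivative of $\ell\mu_{B,\ell}(y)$ is the sum of these probabilities over $t$, so $\mu_{B,\ell}$ is nondecreasing and concave. Each initial packet likewise adds zero or one transmission, and in stationarity $E[Q]\le BP[Q>0]\le B\mu_B$. This proves \eqref{e:frame}. Letting $\ell\to\infty$ gives the claims about $\mu_B$.

For the last assertion, set aside the at most $B$ initial packets and couple the stream below $K(t)$. Let $\tau(t)$ count the transmissions of the initially empty queue before slot $t$, and put $\sigma(t)=\tau(t)+Q(t)$. Then
\[
\tau(t+1)=\min\{\tau(t)+1,\sigma(t)+K(t)\},\qquad
\sigma(t+1)=\min\{\tau(t+1)+B,\sigma(t)+K(t)\}.
\]
The corresponding counts for any algorithm satisfy these relations with $\le$ in place of $=$. By induction, they never exceed $\tau$ and $\sigma$.
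\end{proof}

The throughput lost to the finite buffer is
\[
D_B(y)=\min\{y,1\}-\mu_B(y),
\]
which we extend by zero to $y<0$. To estimate it, let $\beta(x)=x/(1-e^{-x})$. This function increases from $0$ to $\infty$ on $\mathbb R$, and
\begin{equation}\label{e:beta}
\beta(0)=1,\qquad\beta'(0)=\tfrac12,\qquad0<\beta'<1,\qquad0<\beta''\le\tfrac16.
\end{equation}
The last bound follows from $\beta''(2u)=(u\coth u-1)/(2\sinh^2u)$ and $u\coth u\le1+u^2/3$.

\begin{theorem}\label{t:D}
If $y=\beta(-\theta)$ with $\theta\ne0$, then
\begin{equation}\label{e:D}
\frac{|1-y|}{e^{|\theta|(B+2)}-1}\le D_B(y)\le\frac{|1-y|}{e^{|\theta|(B+1)}-1}.
\end{equation}
In particular, $D_B\le1/(B+1)$. For every bounded measurable $\varphi$ that is continuous at $1$,
\begin{equation}\label{e:mass}
\lim_{B\to\infty}B^2\int_0^1\varphi D_B\,dy=\lim_{B\to\infty}B^2\int_1^\infty\varphi D_B\,dy=\frac{\pi^2}{24}\varphi(1).
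\end{equation}
\end{theorem}
\begin{proof}
In stationarity, let $S=Q+K-1$. Let $I=\mathbf 1\{S=-1\}$ indicate an idle slot, and let $R=(S-B)^+$ count the discarded packets. Then $\mu_B=1-E[I]=y-E[R]$. Hence
\begin{equation}\label{e:IR}
D_B(y)=\min\{E[I],E[R]\},\qquad E[I]-E[R]=1-y.
\end{equation}
The choice of $\theta$ gives $E[e^{\theta K}]=e^\theta$. Since $S+I-R$ has the law of $Q$, we have $E[e^{\theta S}]=E[e^{\theta(S+I-R)}]$, that is,
\[
(1-e^{-\theta})E[I]=e^{\theta B}E[e^{\theta R}-1].
\]
Define $J$ by $P[J=j]=P[R>j]/E[R]$ for $j\ge0$. The last identity becomes
\[
E[I]/E[R]=e^{\theta(B+1)}E[e^{\theta J}].
\]
Poisson tails satisfy $P[K\ge i+j]\le P[K\ge i]P[K\ge j]$, as one sees by restarting a Poisson process at its $i$th point. Conditioning on $Q$ gives $P[R>i+j]\le P[R>i]P[K\ge j]$. Summing over $i\ge0$ shows that $J$ is stochastically dominated by $K$. Thus $E[e^{\theta J}]$ lies between $1$ and $e^\theta$, and \eqref{e:D} follows from \eqref{e:IR}. The uniform bound follows from $|1-y|\le|\theta|$ and continuity at $y=1$.

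For \eqref{e:mass}, substitute $y=\beta(x/B)$. By \eqref{e:beta} and \eqref{e:D}, the function $BD_B(y)\beta'(x/B)$ is at most $|x|/(e^{|x|}-1)$ and converges to one quarter of that bound. Now use dominated convergence and $\int_0^\infty x/(e^x-1)\,dx=\pi^2/6$.
\end{proof}

\subsection{Characterizing the minimum age}
In the next definition, $m_c(y)$ represents the service rate given to the oldest users of class $c$ whose arrival probabilities add up to $y$.

\begin{define}
A \textit{service profile} for a scaled network is a family of nonnegative, nondecreasing, concave functions $m_c$ on $[0,a_c]$ such that
\begin{equation}\label{e:profile}
\sum_cm_c(y_c)\le\mu_B\Bigl(\sum_cy_c\Bigr)\qquad\text{for all }y_c\in[0,a_c].
\end{equation}
Its \textit{cost} is $\sum_cv_c\int_0^{a_c}y/m_c(y)\,dy$. Let $L_B$ be the infimum of the cost over all service profiles.
\end{define}

\begin{theorem}\label{t:converse}
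For every scaled network and every fixed finite $B$, we have $\liminf_{N\to\infty}A_B/N^2\ge L_B$.
\end{theorem}
\begin{proof}
For each large $N$, take an algorithm with average age at most $A_B+1$. Along a subsequence of horizons $T$, the limits
\[
F_c(x)=\lim_T\frac1T\sum_{t<T}\ \sum_{i\text{ in class }c}P[X_i(t)>x]
\]
exist for all $c$ and all integers $x\ge0$. We have $F_c(0)=N_c$. Fatou's lemma gives $\sum_cw_c\sum_xF_c(x)\le A_B+1$.

After a slot with $X_i=k$, the age cannot equal $k$ again until user $i$ has had a delivery at age at least $k$. Hence $F_c(k-1)-F_c(k)$ is bounded by the rate of deliveries to class $c$ at ages at least $k$. In particular, it is at most one.

Fix a set $\mathcal C$ of classes and integers $\ell\ge1$, $x_c\ge0$, and $k_c\ge x_c+\ell$. Consider a delivery at age at least $k_c$ to a user $i$ in a class $c\in\mathcal C$. If it occurs in slots $t,\dots,t+\ell-1$, then $X_i(t)>x_c$. The set of users with this last property is determined before the arrivals of slot $t$. An arrival indicator in class $c$ is dominated by a Poisson variable of mean $\hat p_c=-\ln(1-p_c)$. Apply Theorem~\ref{t:queue}, conditionally on the past, to the packets of this set of users. Averaging over $t$ and using Jensen's inequality gives
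\begin{equation}\label{e:cross}
\sum_{c\in\mathcal C}\bigl[F_c(k_c-1)-F_c(k_c)\bigr]\le\mu_B\Bigl(\sum_{c\in\mathcal C}\hat p_cF_c(x_c)\Bigr)+\frac B\ell.
\end{equation}

Interpolate $F_c$ linearly. The functions $\xi\mapsto p_cF_c(N\xi)$ are bounded, nonincreasing, and $\lambda_c$-Lipschitz. Pass to a subsequence of $N$ that attains the lower limit in the theorem and on which they converge locally uniformly to functions $G_c$. Then $G_c(0)=a_c$ and, by Fatou's lemma,
\begin{equation}\label{e:fatou}
\liminf_{N\to\infty}\frac{A_B}{N^2}\ge\sum_c\frac{w_c}{\lambda_c}\int_0^\infty G_c(\xi)\,d\xi.
\end{equation}
We may assume that the right side is finite, so $G_c(\xi)\to0$ as $\xi\to\infty$.

In \eqref{e:cross}, take $\ell=\lceil\sqrt N\rceil$, $x_c=\lceil N\xi_c\rceil$, and $k_c=x_c+\ell+j$, and average over $j=1,\dots,\lceil N\delta\rceil$. Let $N\to\infty$ and then $\delta\to0$. Whenever each $G_c$ is differentiable at $\xi_c$, we obtain
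\begin{equation}\label{e:ode}
\sum_{c\in\mathcal C}\frac{-G_c'(\xi_c)}{\lambda_c}\le\mu_B\Bigl(\sum_{c\in\mathcal C}G_c(\xi_c)\Bigr).
\end{equation}
Let $H_c$ be the convex hull of $(0,0)$ and all points $(G_c(\xi),-G_c'(\xi)/\lambda_c)$. Since \eqref{e:ode} holds for every $\mathcal C$ and $\mu_B$ is concave, the Minkowski sum of the sets $H_c$ lies on or below the graph of $\mu_B$. Therefore
\[
m_c(y)=\sup\{s:(y',s)\in H_c\text{ for some }y'\le y\}
\]
defines a service profile. It is positive on $(0,a_c]$, because $G_c$ is not constant. Since $-G_c'\le\lambda_cm_c(G_c)$ almost everywhere,
\[
\int_0^\infty G_c\,d\xi\ge\int_{G_c>0}\frac{-G_cG_c'}{\lambda_cm_c(G_c)}\,d\xi=\frac1{\lambda_c}\int_0^{a_c}\frac{y\,dy}{m_c(y)}.
\]
Substituting in \eqref{e:fatou} proves the theorem.
\end{proof}

\subsection{Bidding algorithm}
To match this bound, we give a packet a priority that depends only on the position of its user in a list. The priorities offered to the buffer are then independent from slot to slot, whatever the ages are.

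\begin{define}
A \textit{bidding algorithm} works in frames of $\ell$ slots and partitions the users into lists, which may include fictitious users. Each list has a rate $\nu$, with $\nu\le p_i$ for all its real members. Each position $k$ in a list has a density $f_k$ of mass at most one on a common interval $(0,\bar y]$. The sum of $\nu f_k$ over all lists and positions must be at most one everywhere. Each list starts in a uniformly random order.
\begin{enumerate}
\item In each slot, every user produces a Poisson number of \textit{tokens} with mean $\nu$. A token from position $k$ draws a \textit{bid} from $f_k$, or is discarded with the remaining probability. The BS adds empty tokens so that the bids of the slot form a unit-rate Poisson process on $(0,\bar y]$.
\item Among the new and stored tokens, the BS sends the one with the smallest bid and keeps the next $B$, or all the others if there are fewer.
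\item At the end of a frame, the BS empties the buffer. Users that had a token sent move to the tail of their list, keeping their relative order.
\end{enumerate}
\end{define}

A token of a real user carries that user's new packet. This is possible because $1-e^{-\nu}\le p_i$. Given an arrival, the BS creates $j\ge1$ tokens with probability $e^{-\nu}\nu^j/(j!\,p_i)$, and in all other cases it creates none. Sending an empty or fictitious token means idling.

\begin{theorem}\label{t:bid}
For a list of length $n$, let
\[
d(k)=\nu\sum_{j\le k}\int f_j\,d\mu_{B,\ell}-\frac{k\ell\nu^2}2.
\]
Suppose that $g$ is positive and nondecreasing, and that $d(k)\ge k/g(k)$ for $k=1,\dots,n$. Then every real member of the list has average age at most
\begin{equation}\label{e:bid}
\frac1n\sum_{k=1}^ng(k)+\frac\ell n\,g(n)+\ell.
\end{equation}
\end{theorem}
\begin{proof}
Tokens with bids at most $y$ are unaffected by those with larger bids, and they evolve as the decoupled queue of rate $y$. In expectation, $\ell\mu_{B,\ell}(y)$ of them are sent in a frame. Given all slots and bids, a token with bid $y$ comes from position $j$ of our list with probability $\nu f_j(y)$. Thus that position has $\ell\nu\int f_j\,d\mu_{B,\ell}$ transmissions per frame in expectation. Its expected number of tokens beyond the first is at most $(\ell\nu)^2/2$. So the number $M_k$ of distinct positions among the first $k$ that are served in a frame satisfies
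\[
E[M_k]\ge\ell d(k)\ge\ell k/g(k),\qquad M_k\le\ell.
\]
The sets of served positions are i.i.d.\ over frames and independent of the initial order.

Start at any frame, and let $Z_b$ count the members that are not served in $b$ consecutive frames. These members occupy the head of the list. Hence $Z_b$ is a Markov chain that starts at $n$ and moves from $k$ to $k-M_k$. Put $\Psi(k)=\sum_{j\le k}g(\min\{j+\ell,n\})$. Then $\Psi(k)-\Psi(k-M_k)\ge M_kg(k)$, whose mean is at least $\ell k$. It follows that
\[
\ell\sum_{b\ge0}E[Z_b]\le\Psi(n)\le\sum_{k=1}^ng(k)+\ell g(n).
\]
Because the initial order is uniform, a given member is unserved for $b$ given consecutive frames with probability $E[Z_b]/n$. Every delivered packet arrives in the frame in which it is sent. If $J$ frames have been completed before slot $t$, then
\[
E[X_i(t)]\le\ell+\frac\ell n\sum_{b=0}^JE[Z_b]+X_i(0)\frac{E[Z_J]}n.
\]
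The last term tends to zero, which gives \eqref{e:bid}.
\end{proof}

\begin{theorem}\label{t:limit}
For every scaled network and every fixed finite $B$,
\[
\lim_{N\to\infty}\frac{A_B}{N^2}=L_B.
\]
For each $\varepsilon>0$ and all large $N$, some bidding algorithm has average age at most $(L_B+\varepsilon)N^2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:converse}, it suffices to prove the second claim. Take a profile of finite cost and extend each $m_c$ as a constant beyond $a_c$, which preserves \eqref{e:profile}. Fix $\delta>0$, and put $J_c=\lfloor a_c/\delta\rfloor+1$ and $J=\sum_cJ_c$. Define two nonnegative vectors of length $J$ by
\[
e_{c,j}=m_c(j\delta)-m_c((j-1)\delta)\quad(1\le j\le J_c),\qquad
u_i=\mu_B(i\delta)-\mu_B((i-1)\delta)\quad(1\le i\le J).
\]
By concavity and \eqref{e:profile}, any $k$ entries of $e$ have sum at most $\mu_B(k\delta)$, which is the sum of the $k$ largest entries of $u$. For nonnegative vectors, this weak majorization implies $e=\Pi u$ for a nonnegative matrix $\Pi$ whose row and column sums are at most one \cite[Ch.~2]{marshall}.

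Make one list for each class, with $\nu=p_c$, and take $\ell=\lceil\sqrt N\rceil$. Split its positions into consecutive groups of size $n_c=\lfloor\delta/p_c\rfloor$, the last possibly smaller. For large $N$ there are at most $J_c$ groups. A token from group $j$ bids uniformly on $((i-1)\delta,i\delta]$ with probability $\Pi_{(c,j),i}$. The column sums of $\Pi$ ensure that the total intensity is at most one.

By \eqref{e:frame} and $\ell p_c\to0$, each position of group $j$ contributes $p_c(e_{c,j}/\delta+o(1))$ to $d(k)$. Let $m_c^\delta$ be the linear interpolation of $m_c$ at the multiples of $\delta$. It is concave, and
\begin{equation}\label{e:dom}
y/m_c^\delta(y)\le(a_c+\delta)/m_c(a_c)\qquad(0<y\le J_c\delta).
\end{equation}
Therefore, uniformly in $k$,
\[
d(k)=\frac{n_cp_c}\delta\,m_c^\delta\Bigl(\frac{k\delta}{n_c}\Bigr)+o(kp_c)\ge(1-o(1))\,m_c^\delta(kp_c).
\]
Apply Theorem~\ref{t:bid} with $g(k)=(1+o(1))k/m_c^\delta(kp_c)$, where the factor $1+o(1)$ does not depend on $k$. This function is nondecreasing and is $O(N)$. The total age of class $c$ is thus at most
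\[
\frac{N^2}{\lambda_c^2}\int_0^{a_c}\frac{y\,dy}{m_c^\delta(y)}+o(N^2).
\]
Finally, let $\delta\to0$, using \eqref{e:dom} and dominated convergence, and take the infimum over profiles.
\end{proof}

\subsection{Deriving the inverse-square law}
For a scaled network, convexity lets us take equal rates within each class in the definition of $W$. By \eqref{e:single}, $W/N^2$ then converges to
\[
L_\infty=\min\Bigl\{\sum_cv_c\Bigl(\frac{\rho_c}2+\frac{a_c^2}{2\rho_c}\Bigr):\ 0<\rho_c\le a_c,\ \sum_c\rho_c\le1\Bigr\}.
\]
If $a\le1$, the minimizer is $\rho_c=a_c$. If $a\ge1$, it is
\begin{equation}\label{e:rho}
\rho_c=\frac{a_c}{\sqrt{1+2C/v_c}},
\end{equation}
where the multiplier $C\ge0$ makes $\sum_c\rho_c=1$. Put $\kappa=\sum_c\rho_c/v_c$.

\begin{theorem}\label{t:square}
For every scaled network, $A_\infty/N^2\to L_\infty$. If $a<1$, then $L_B-L_\infty$ is nonnegative and exponentially small in $B$. Otherwise,
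\[
\lim_{B\to\infty}B^2(L_B-L_\infty)=\begin{cases}\pi^2/(24\kappa)&\text{if }a=1,\\ \pi^2/(12\kappa)&\text{if }a>1.\end{cases}
\]
\end{theorem}
\begin{proof}
We have $W\le A_\infty\le A_B$. Hence $L_B\ge L_\infty$, and the first claim follows from the others and Theorem~\ref{t:limit}.

If $a<1$, the functions $m_c(y)=y\mu_B(a)/a$ form a profile by concavity. Thus $L_B\le L_\infty\,a/(a-D_B(a))$, and \eqref{e:D} applies.

Now let $a\ge1$. Put
\[
m_c^0(y)=\min\{y,\rho_c\},\qquad\omega_c(y)=v_cy/m_c^0(y)^2.
\]
The cost formula evaluated at $(m_c^0)$ equals $L_\infty$. The function $\omega_c$ is continuous on $(0,\infty)$ and has its minimum $v_c/\rho_c$ at $y=\rho_c$.

\textit{Lower bound.} By convexity of $1/m$, the cost of any profile exceeds $L_\infty$ by at least
\begin{equation}\label{e:lin}
\sum_c\int_0^{a_c}\omega_c\,(m_c^0-m_c)\,dy.
\end{equation}
The integrands are bounded, since $0\le m_c(y)\le y$. For $b\ge0$, define $y_c(b)$ by $\int_{y_c(b)}^{a_c}\omega_c\,dy=b$. It decreases from $a_c$ to $0$, and $y_c(C)=\rho_c$ by \eqref{e:rho}. So all classes cross their values $\rho_c$ at the same $b$. With $y(b)=\sum_cy_c(b)$, this gives
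\[
\sum_cm_c^0(y_c(b))=\min\{y(b),1\},\qquad|y'(b)|=\sum_c\frac1{\omega_c(y_c(b))}\le\kappa.
\]
Change variables to $b$ in each term of \eqref{e:lin} and use \eqref{e:profile}. We obtain
\[
L_B-L_\infty\ge\int_0^\infty D_B(y(b))\,db\ge\frac1\kappa\int_0^aD_B(y)\,dy.
\]
By \eqref{e:mass}, this is the required lower bound.

\textit{Upper bound.} The derivative $\mu_B'$ takes values in $[0,1]$ and decreases to zero. Let $Y\ge0$ have tail $P[Y>y]=\mu_B'(y)$, so that $E[\min\{y,Y\}]=\mu_B(y)$. Put $s_c=\rho_c/(\kappa v_c)$ and $\delta=\min_c\rho_c/2$, and define
\[
Y_c=\bigl(\rho_c+s_c(Y-1)\bigr)\mathbf 1\{Y\ge1-\delta\},\qquad m_c(y)=E[\min\{y,Y_c\}].
\]
Since $\sum_cs_c=1$, we have $Y_c\ge0$ and $\sum_cY_c\le Y$. Hence $(m_c)$ is a profile. The probability $\varepsilon_B=P[Y<1-\delta]$ is exponentially small in $B$, because
\[
\varepsilon_B\delta/2\le E[(1-\delta/2-Y)^+]=D_B(1-\delta/2).
\]
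For $y\le\rho_c/2$ we have $m_c(y)=(1-\varepsilon_B)y$. For $y>\rho_c/2$, removing the indicator from $Y_c$ raises $m_c(y)$ by at most $\varepsilon_B$, so
\[
m_c(y)\ge m_c^0(y)-s_cD_B\Bigl(1+\frac{y-\rho_c}{s_c}\Bigr)-\varepsilon_B.
\]
As $D_B\to0$ uniformly, it follows that
\[
L_B-L_\infty\le(1+o(1))\sum_c\int_{\rho_c/2}^{a_c}\omega_c(y)\,s_cD_B\Bigl(1+\frac{y-\rho_c}{s_c}\Bigr)dy+O(\varepsilon_B).
\]
If $a>1$, every $\rho_c$ is interior to its interval of integration. If $a=1$, it is the right endpoint. The claim now follows from \eqref{e:mass} and $\sum_cs_c^2v_c/\rho_c=1/\kappa$.
\end{proof}

\subsection{Worst-case price of a finite buffer}
We now drop the class structure and the scaling of Definition~\ref{d:scaled}. Recall $\gamma_B$ from \eqref{e:gamma}. For $\lambda\ge1$,
\begin{equation}\label{e:base}
\int_0^\lambda\frac{y\,dy}{\min\{y,1\}}=\frac{1+\lambda^2}2.
\end{equation}
Since $\mu_B(y)\ge\mu_B(1)\min\{y,1\}$ and $\mu_B(1)>1/2$, we have $1\le\gamma_B<2$. The next theorem gives a guarantee to each user separately, so it applies to any weights.

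\begin{theorem}\label{t:universal}
There are absolute constants $c_0,c_1>0$ with the following property. Suppose that $0<r_i\le\min\{p_i,\eta\}$ for all $i$, that $\sum_ir_i\le1$, and that $(B+1)\eta\le c_0$. Then some bidding algorithm with buffer size $B$ gives every user $i$ an average age of at most
\[
\bigl(\gamma_B+c_1((B+1)\eta)^{1/5}\bigr)\,\mathscr A_i(r_i).
\]
\end{theorem}
\begin{proof}
All implied constants below are absolute. Choose $\varepsilon$ between $((B+1)\eta)^{1/5}$ and twice that value, with $1/\varepsilon$ an integer. For small $c_0$ we have $\varepsilon\le1/4$. Put $\ell=(B+1)/\varepsilon$, so that $\ell\eta\le\varepsilon^4$.

For each user, round $r_i$ down to an integer power $r$ of $1+\varepsilon$. Round $r_i/p_i$ up to a multiple of $\varepsilon$, and call the result $1/\lambda$. Then $1\le\lambda\le1/\varepsilon$ and $\lambda r\le p_i$. Users with the same pair $(r,\lambda)$ form a list, to which we add $\ell/\varepsilon$ fictitious users.

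Each value of $r$ occurs in at most $1/\varepsilon$ lists, and the distinct values have sum at most $2\eta/\varepsilon$. Writing $n$ for the length of a list, we get
\[
\sum_{\text{lists}}nr\le1+2\ell\eta/\varepsilon^3\le1+2\varepsilon.
\]
Put $r'=r/(1+2\varepsilon)$ and $\nu=\lambda r'$. Let position $k$ bid uniformly on $((k-1)\lambda/n,k\lambda/n]$. The list has intensity $nr'$ on $(0,\lambda]$, so the total intensity is at most one.

Concavity gives $nr'\mu_B(k\lambda/n)\ge kr'\mu_B(\lambda)\ge kr'/2$, whereas $k\ell\nu^2/2\le\varepsilon^2kr'/2$. By \eqref{e:frame},
\[
d(k)=nr'\mu_{B,\ell}(k\lambda/n)-k\ell\nu^2/2\ge(1-2\varepsilon)\,nr'\mu_B(k\lambda/n).
\]
Apply Theorem~\ref{t:bid} with $g(k)$ equal to $k$ divided by the last expression. This function is nondecreasing, and $g(n)=O(1/r)$. Also, $\ell/n\le\varepsilon$ and $\ell\le\varepsilon/r$. Comparing the sum in \eqref{e:bid} with an integral bounds the age of each member by
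\[
\frac1r\int_0^1\frac{u\,du}{\mu_B(\lambda u)}+O\Bigl(\frac\varepsilon r\Bigr)\le\bigl(\gamma_B+O(\varepsilon)\bigr)\frac{1+\lambda^{-2}}{2r}.
\]
By \eqref{e:single} and the rounding, the last fraction is at most $(1+O(\varepsilon))\mathscr A_i(r_i)$.
\end{proof}

\begin{theorem}\label{t:price}
Let all weights be equal. There are absolute constants $c_2,c_3>0$ such that, whenever $B+1\le c_2N$, all arrival probabilities satisfy
\[
A_B\le\Bigl(\gamma_B+c_3\Bigl(\frac{B+1}N\Bigr)^{1/6}\Bigr)A_\infty.
\]
Moreover, for every fixed finite $B$,
\[
\lim_{N\to\infty}\ \sup_{p_1,\dots,p_N}\frac{A_B}{A_\infty}=\gamma_B.
\]
\end{theorem}
\begin{proof}
Take unit weights and rates $r_i$ that attain $W$. By the Cauchy--Schwarz inequality, $W\ge\sum_i1/(2r_i)\ge N^2/2$. Replacing $r_i$ by $\min\{r_i,\eta\}$ raises $\mathscr A_i$ by at most $1/(2\eta)$. The total is then at most $(1+1/(N\eta))W$. Choose $\eta=N^{-5/6}(B+1)^{-1/6}$. Both $1/(N\eta)$ and $((B+1)\eta)^{1/5}$ equal $((B+1)/N)^{1/6}$, so Theorems~\ref{t:universal} and~\ref{t:W} give the upper bound.

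For the lower bound, take a single class with $p_i=\lambda/N$ and $\lambda\ge1$. The best profile is $\mu_B$ itself. By Theorems~\ref{t:limit} and~\ref{t:square},
\[
\frac{A_B}{N^2}\to\frac1{\lambda^2}\int_0^\lambda\frac{y\,dy}{\mu_B(y)},\qquad\frac{A_\infty}{N^2}\to\frac{1+\lambda^2}{2\lambda^2}.
\]
Take the ratio and then the supremum over $\lambda$.
\end{proof}

\begin{theorem}\label{t:gamma}
For every $B\ge1$,
\[
\gamma_B\le1+\frac{\pi^2}{12B^2},
\]
and $B^2(\gamma_B-1)\to\pi^2/12$ as $B\to\infty$.
\end{theorem}
\begin{proof}
By \eqref{e:base}, the expression under the supremum in \eqref{e:gamma} equals
\begin{equation}\label{e:excess}
1+\frac2{1+\lambda^2}\Bigl[\int_0^1\frac{D_B}{y-D_B}\,dy+\int_1^\lambda\frac{yD_B}{1-D_B}\,dy\Bigr].
\end{equation}
Both integrands are at least $D_B$. Fix $\lambda>1$, apply \eqref{e:mass}, and then let $\lambda\downarrow1$. This gives $\liminf_BB^2(\gamma_B-1)\ge\pi^2/12$.

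For the upper bound, note that $2y\le1+\lambda^2$ for $1\le y\le\lambda$. Hence \eqref{e:excess} gives
\[
\gamma_B-1\le\int_0^1\frac{D_B}{y-D_B}\,dy+\int_1^\infty\frac{D_B}{1-D_B}\,dy.
\]
In the first integral, write $y=\beta(-t)$ with $t>0$, so that $y\ge e^{-t}$. In the second, write $y=\beta(t)$, so that $y\le e^t$. In these two cases, \eqref{e:D} yields, respectively,
\[
\frac{D_B}{y-D_B}\le\frac{1-y}{ye^{t(B+1)}-1}\le\frac{1-y}{e^{tB}-1},\qquad
\frac{D_B}{1-D_B}\le\frac{y-1}{e^{t(B+1)}-y}\le\frac{e^{-t}(y-1)}{e^{tB}-1}.
\]
By \eqref{e:beta},
\[
(1-\beta(-t))\beta'(-t)\le\frac t4,\qquad
(\beta(t)-1)\beta'(t)\le\frac t4\Bigl(1+\frac t6\Bigr)\Bigl(1+\frac t3\Bigr)\le\frac t4e^t.
\]
Consequently,
\[
\gamma_B-1\le\frac12\int_0^\infty\frac{t\,dt}{e^{tB}-1}=\frac{\pi^2}{12B^2}.\qedhere
\]
\end{proof}

Numerical integration of \eqref{e:gamma} gives $\gamma_0\approx1.33$, $\gamma_1\approx1.11$, and $\gamma_2\approx1.06$. In the large-network limit, a single shared cell therefore removes about two thirds of the worst-case loss.

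\section{Conclusion}
For large broadcast networks with independent Bernoulli arrivals and a noiseless channel, the effect of a shared buffer on the minimum age is governed by the throughput of one finite queue. This gives the limiting optimum of every scaled network for every fixed $B$. It also gives the limiting worst-case price for equal weights, whose excess over one is asymptotic to $\pi^2/(12B^2)$. The sharp statements let $N\to\infty$ before $B\to\infty$. We have not determined the worst-case price for a given finite $N$, or for weights that give some user a fixed share of the channel.

\end{document}
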